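\documentclass[11pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\bl}{\bar\lambda}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\lc}{lc}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Pascal Matrices on Partitions]{Pascal Matrices on Partitions and Commuting Band Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Casper and Zurri\'an found Jacobi matrices commuting with the symmetric Pascal matrix and with its finite sections. We extend their theorem to Pascal matrices indexed by partitions with at most $n$ parts, built from Jack binomial coefficients with any parameter $\theta>0$. The role of the Jacobi matrix is taken by $n$ explicit commuting band matrices, and on the partitions with parts less than $N$ their joint spectrum is simple. For the classical semi-infinite Pascal matrix we prove a converse: the two known Jacobi matrices generate all band matrices commuting with it. We also treat a six-parameter family of infinite matrices, and find all commuting band matrices when $\theta$ is irrational and the parameters are positive and generic.
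\end{abstract}
\maketitle

\section{Introduction}
Since the work of Slepian and Pollak \cite{SP}, a standard way to find the eigenvectors of a nonlocal operator has been to look for a local operator with simple spectrum that commutes with it. Casper and Zurri\'an \cite{CZ} carried this out for the Pascal matrix $\left[\binom{j+k}{j}\right]_{j,k\geq0}$. Write $\delta$ for the shift $f(x)\mapsto f(x+1)$. Their main theorem says that the Pascal matrix commutes with the Jacobi matrices
\begin{equation}\label{JJ}
\begin{aligned}
J&=(x+1)\delta-x+x\delta^{-1},\\
\wt J&=(x+1)^3\delta-(2x^3+3x^2+2x)+x^3\delta^{-1},
\end{aligned}
\end{equation}
and that its $N\times N$ section commutes with the section of $N^2J-\wt J$. In this paper we extend that theorem to any number of variables, and we prove a converse to it in one variable.

Fix $n\geq1$ and $\theta,\beta>0$. Let $\cP$ be the set of partitions $\lambda=(\lambda_1\geq\dots\geq\lambda_n\geq0)$, and put $\rho_i=(n-i)\theta$ and $\bl=\lambda+\rho$. The Jack polynomials $P_\lambda(z_1,\dots,z_n;\theta)$ define binomial coefficients by
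\begin{equation}\label{binom}
\frac{P_\lambda(1+z_1,\dots,1+z_n)}{P_\lambda(1,\dots,1)}=\sum_{\mu\in\cP}\binom{\lambda}{\mu}_{\!\theta}\,\frac{P_\mu(z_1,\dots,z_n)}{P_\mu(1,\dots,1)}.
\end{equation}
With $\varphi(t)=t\,\Gamma(t+\theta)/\Gamma(t+1-\theta)$, introduce the positive weights
\[
\Phi(\lambda)=\prod_{i<j}\frac{\varphi(\bl_i-\bl_j)}{\varphi(\rho_i-\rho_j)},\qquad
w(\lambda)=\Phi(\lambda)\prod_{i}\frac{(\rho_i+\beta)_{\lambda_i}}{(\rho_i+1)_{\lambda_i}} .
\]
The \textbf{Pascal matrix on partitions} is
\[
T(\lambda,\mu)=\sqrt{w(\lambda)w(\mu)}\,\sum_{\nu\in\cP}\frac1{w(\nu)}\binom{\lambda}{\nu}_{\!\theta}\binom{\mu}{\nu}_{\!\theta},
\]
and $T_N$ is its restriction to the finite set $\cP_N=\{\lambda\in\cP:\lambda_1<N\}$. For $n=\beta=1$ we have $w=1$, and $T$ is the classical Pascal matrix. For $\theta=\beta=1$, the Cauchy--Binet formula and \cite[Proposition 3.3]{KS} identify $T$ with the matrix of $n\times n$ minors of the classical one.

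\smallskip
\noindent\textbf{Main Theorem.} {\em
Let $n\geq1$ and $\theta,\beta>0$. There are explicit real symmetric matrices $J^{(1)}(s),\dots,J^{(n)}(s)$, indexed by $\cP$ and polynomial in $s\in\mathbb R$, with the following properties.
\begin{enumerate}
\item[(a)] The $(\lambda,\mu)$ entry of $J^{(r)}(s)$ vanishes unless $\mu-\lambda$ lies in $\{0,\pm1\}^n$ and has at most $r$ nonzero coordinates. For each $s$, the $n$ matrices commute with each other and with $T$, and they are algebraically independent.
\item[(b)] For $N\geq1$ and $s=N+(n-1)\theta$, their restrictions $J^{(r)}_N$ to $\cP_N$ commute with each other and with $T_N$, and have simple joint spectrum. Hence their joint eigenvectors form an eigenbasis of $T_N$.
\item[(c)] Let $n=\beta=1$. Then $J^{(1)}(s)=\wt J-s^2J+(s^2-1)I$, and the products
\[
J^i\wt J^{\,j}[J,\wt J]^{\epsilon},\qquad i,j\geq0,\quad\epsilon\in\{0,1\},
\]
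are a basis of the algebra of all band matrices commuting with $T$. The elements of bandwidth at most $m$ form a space of dimension $m^2+m+1$.
\end{enumerate}}
\smallskip

The main theorem of \cite{CZ} is the case $n=\beta=1$ of (a) and (b). By (c), every tridiagonal matrix commuting with the classical semi-infinite Pascal matrix is a combination of $I$, $J$ and $\wt J$. In several variables $J^{(1)}$ is a nearest-neighbor operator on Young's lattice. It does not suffice by itself, since $J^{(1)}_N$ has a multiple eigenvalue whenever $n$ is even and $N\geq3$ is odd (Proposition \ref{reflect}).

We deduce the commutation relations from Theorem \ref{general}, in which $\beta$ is replaced by six free parameters. For irrational $\theta$ and generic positive parameters, that theorem also shows, for every $n$, that the commuting band matrices are exactly the polynomials in our $n$ operators. The parameters of $T$ are not generic, and for $n\geq2$ we do not determine all band matrices commuting with $T$ itself.

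The strategy of passing through a Fourier algebra is that of \cite{CY,CZ}. Casper \cite{C} went on to study the eigenvectors of the classical $T_N$, and the M\"obius map of order three that we use for (c) appears in his work. Related results in one variable concern the Hilbert matrix \cite{Sa}, semi-infinite weighted Hankel matrices \cite{SS}, and the Heun operator of Hahn type \cite{VZ}, of which our operator for $n=1$ is an instance.

In several variables our operators are modeled on van Diejen's quantum integrals \cite{vD1,vD2}. We expect that they are degenerations of his, and we do not claim their mutual commutativity as new, although we prove it independently. At the elliptic level, Rains \cite{R1,R2} constructed a formal Fourier transform that intertwines van Diejen Hamiltonians. From his work we borrow the ideas of composing first-order operators, and of controlling an algebra of difference operators through vanishing conditions and leading coefficients. The recursion that gives simplicity of the spectrum is like the one in \cite{vDG}. We have not found the commutation with $T$ and $T_N$ for $n\geq2$, or the converse statements, in the literature. The only outside results used in the proofs are the facts from \cite{KS,OO} recalled in Section \ref{sec:binom}.

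\smallskip
\noindent\textbf{Notation.}
\begin{itemize}
\item $(t)_k=t(t+1)\cdots(t+k-1)$, and $1^r=(1,\dots,1,0,\dots,0)$ has $r$ ones.
\item Inequalities, maxima and minima in $\mathbb Z^n$ refer to the \emph{lexicographic} order. For a nonzero polynomial $f(x_1,\dots,x_n)$, the leading term is $\lc(f)x^{\deg f}$, so $\deg f\in\mathbb Z^n$. We extend $\deg$ and $\lc$ to rational functions by taking quotients of leading terms.
\item $\delta_i$ is the shift $x_i\mapsto x_i+1$. We put $\delta^\kappa=\prod_i\delta_i^{\kappa_i}$ and $\delta_S=\prod_{i\in S}\delta_i$.
\item A complex matrix $L$ indexed by $\cP$ has \textbf{bandwidth} at most $m$ if $L(\lambda,\mu)=0$ whenever $\max_i|\lambda_i-\mu_i|>m$. It is a \textbf{band matrix} if this holds for some $m$.
\end{itemize}

\section{Binomial coefficients and the Fourier algebra}
\subsection{Jack binomial coefficients}\label{sec:binom}
The points $\bl$ are Zariski dense in $\mathbb C^n$, so we may identify a symmetric polynomial $f$ with the column vector $(f(\bl))_{\lambda\in\cP}$. The following facts hold for all $\theta>0$; see \cite[Theorem 2.1, Corollary 4.6, Theorem 5.2]{KS} and \cite[Section 3]{OO}.
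\begin{itemize}
\item A symmetric polynomial of total degree at most $k$ is determined by its values at the points $\bl$ with $|\lambda|\leq k$, and these values are arbitrary. Let $\psi_\mu$ be the one of total degree at most $|\mu|$ which equals $1$ at $\bar\mu$ and $0$ at all other $\bl$ with $|\lambda|\leq|\mu|$.
\item We have $\deg\psi_\mu=\mu$. Moreover $\psi_\mu(\bl)=0$ unless $\mu_i\leq\lambda_i$ for all $i$.
\item We have $\psi_\mu(\bl)=\binom{\lambda}{\mu}_\theta$.
\end{itemize}
In particular the binomial coefficients are continuous in $\theta>0$, and a symmetric polynomial $f$ is a combination of the $\psi_\mu$ with $\mu\leq\deg f$.

The \textbf{binomial transform} is the matrix $B(\lambda,\mu)=(-1)^{|\mu|}\binom{\lambda}{\mu}_\theta$. By \eqref{binom} it represents the substitution $z_i\mapsto1-z_i$, so $B^2=I$. For a band matrix $L$ put $\wh L=BLB$. Then, as functions on $\cP$,
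\begin{equation}\label{expand}
L\psi_\mu=\sum_\nu(-1)^{|\nu|+|\mu|}\,\wh L(\nu,\mu)\,\psi_\nu .
\end{equation}
If $L$ has bandwidth at most $m$, the vanishing property of the $\psi_\mu$ gives
\begin{equation}\label{halfband}
\wh L(\nu,\mu)=0\quad\text{unless}\quad\mu_i\leq\nu_i+m\ \text{ for all }i.
\end{equation}

\subsection{The Fourier algebra}
The \textbf{Fourier algebra} $\cF$ consists of the band matrices $L$ for which $\wh L$ is also a band matrix. The map $L\mapsto\wh L$ is an involutive automorphism of $\cF$. By \eqref{expand}, the elements of $\cF$ preserve the space of symmetric polynomials.

\emph{In the rest of this section $\theta$ is irrational.} Then every $\bl$ lies in
\[
\Omega=\{x\in\mathbb C^n:x_i-x_j\notin\mathbb Z\text{ for }i\neq j\}.
\]
Let $\cO$ be the ring of rational functions regular on $\Omega$. It is obtained from $\mathbb C[x]$ by inverting all $x_i-x_j-t$ with $i\neq j$ and $t\in\mathbb Z$.

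\begin{lemma}\label{diagonals}
For $L\in\cF$ and $\kappa\in\mathbb Z^n$ there is a unique $L_\kappa\in\cO$ such that, for all $\lambda\in\cP$, the value $L_\kappa(\bl)$ is $L(\lambda,\lambda+\kappa)$ if $\lambda+\kappa\in\cP$, and is $0$ otherwise. The matrix $L$ acts on symmetric polynomials as $\sum_\kappa L_\kappa\delta^\kappa$, and $L_{\sigma\kappa}(\sigma x)=L_\kappa(x)$ for every permutation $\sigma$.
\end{lemma}
\begin{proof}
Let $m$ be the bandwidth of $L$, and let $\kappa,\kappa'$ run over $\{-m,\dots,m\}^n$. For $x^\circ\in\Omega$ the points $x^\circ+\kappa$ lie in distinct $S_n$-orbits. Hence there are symmetric polynomials $f_{\kappa'}$ such that $\det[f_{\kappa'}(x+\kappa)]$ does not vanish at $x^\circ$. Define $L_\kappa$ by solving
\[
\sum_\kappa L_\kappa(x)f_{\kappa'}(x+\kappa)=(Lf_{\kappa'})(x)
\]
with Cramer's rule. The solution has the required values at every $\bl$ where the determinant is nonzero. By density it does not depend on $x^\circ$ or on the $f_{\kappa'}$, and it represents $L$ on all symmetric polynomials. Varying $x^\circ$ shows that it is regular on $\Omega$ and has the required values at every $\bl$. Finally, the functions $L_{\sigma\kappa}(\sigma x)$ solve the same system.
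\end{proof}

We call $L_\kappa$ the \textbf{diagonals} of $L$. They multiply like the coefficients of difference operators. For $L\neq0$ put $\supp L=\{\kappa:L_\kappa\neq0\}$, and define three elements of $\mathbb Z^n$:
\[
m_+(L)=\max\supp L,\qquad m_-(L)=-\min\supp L,\qquad d(L)=\max_\kappa\deg L_\kappa .
\]
We also put
\[
\Delta_\kappa(x)=\prod_{i,j:\ \kappa_i>\kappa_j}\frac{(x_i-x_j+\theta)_{\kappa_i-\kappa_j}}{(x_i-x_j)_{\kappa_i-\kappa_j}} .
\]

\begin{lemma}\label{extreme}
Let $0\neq L\in\cF$, and let $\kappa$ be the largest or the smallest element of $\supp L$. Then $L_\kappa/\Delta_\kappa$ is a polynomial.
\end{lemma}
\begin{proof}
For any $\eta\in\mathbb Z^n$ and $0\leq k<\eta_2-\eta_1$, the partitions with $\lambda_1-\lambda_2=k$ satisfy $\lambda+\eta\notin\cP$. Their points $\bl$ are Zariski dense in the hyperplane $x_2-x_1+\theta+k=0$, so $L_\eta$ vanishes on it. By symmetry, the numerator of $\Delta_\kappa$ divides $L_\kappa$ in $\cO$.

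It remains to bound the poles. Choose a symmetric polynomial $g_\eta$ for each $\eta\in\supp L\setminus\{\kappa\}$. Apply $L$ in the variable $y$ to $\prod_\eta(g_\eta(y)-g_\eta(x+\eta))$, and then set $y=x$. This shows that
\[
L_\kappa(x)\prod_\eta\bigl(g_\eta(x+\kappa)-g_\eta(x+\eta)\bigr)
\]
is a polynomial. Consider a hyperplane $x_i-x_j=t$ with $t\in\mathbb Z$, labeled so that $\kappa_i\geq\kappa_j$. Take a point $x^\circ$ on it at which no other pair of coordinates differs by an integer. We can choose $g_\eta$ so that its factor is nonzero at $x^\circ$, unless $x^\circ+\eta$ is $x^\circ+\kappa$ with coordinates $i$ and $j$ exchanged. In that case
\[
\eta=\kappa-p(\varepsilon_i-\varepsilon_j),\qquad p=t+\kappa_i-\kappa_j\neq0,
\]
where $\varepsilon_i$ are the unit vectors, and $g_\eta=\sum_kx_k^2$ gives the factor $2p(x_i-x_j-t)$. So the pole is at most simple, and it occurs only if this $\eta$ lies in $\supp L$.

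The intersection of $\supp L$ with $\kappa+\mathbb Z(\varepsilon_i-\varepsilon_j)$ has $\kappa$ as an endpoint, and it is stable under exchanging $i$ and $j$. A pole therefore requires $1\leq p\leq\kappa_i-\kappa_j$. These are the poles of $\Delta_\kappa$.
\end{proof}

The next estimate takes the place of the explicit computation of the Fourier map in \cite{CZ}.

\begin{lemma}\label{degree}
Let $0\neq L\in\cF$ and $m=m_+(L)$. Then $m_+(\wh L)=m$ and $\wh L_m=(-1)^{m_1+\dots+m_n}L_m$. Moreover
\[
d(L)\leq m_+(L)+m_-(L)+m_-(\wh L).
\]
\end{lemma}
\begin{proof}
The first assertions hold because $B$ is lower triangular for the lexicographic order, with diagonal entries $(-1)^{|\lambda|}$.

Let $q$ be the bandwidth of $L$. Write $L$ as a finite sum
\[
L=\sum_{k\in\mathbb Z_{\geq0}^n}u_k(x)\prod_i\delta_i^{-q}(\delta_i-1)^{k_i},
\]
and let $e=\max_k(\deg u_k-k)$. Up to terms of degree smaller than $\mu+e$, we have $L\psi_\mu=\lc(\psi_\mu)\,p(\mu)\,x^{\mu+e}$, where
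\[
p(\mu)=\sum_{k:\ \deg u_k-k=e}\lc(u_k)\prod_i\mu_i(\mu_i-1)\cdots(\mu_i-k_i+1).
\]
This polynomial is nonzero, so $p(\mu)\neq0$ for some $\mu\in\cP$. By \eqref{expand} we have $\deg L\psi_\mu\leq\mu+m_-(\wh L)$. Thus $e\leq m_-(\wh L)$.

Now put $F(z)=\sum\lc(L_\kappa)z^\kappa$, summed over the $\kappa$ with $\deg L_\kappa=d(L)$. Let $\ord F$ be the smallest exponent in the Taylor expansion of $F$ at $(1,\dots,1)$. It does not change when $F$ is multiplied by a monomial. Hence $\deg u_k=d(L)$ for $k=\ord F$, and so $d(L)\leq e+\ord F$.

To finish, we show that every nonzero Laurent polynomial satisfies
\[
\ord F\leq\max\supp F-\min\supp F .
\]
The first coordinate on the left is the multiplicity of the factor $z_1-1$ in $F$. It is at most the first coordinate $l$ on the right, which is the difference between the highest and lowest powers of $z_1$. If it is smaller, we are done. If it is equal, then $F=z_1^j(z_1-1)^lF'(z_2,\dots,z_n)$, and we apply induction on $n$ to $F'$.
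\end{proof}

\section{Band matrices commuting with Pascal matrices}
We call parameters $a\in\mathbb C^3$ and $b,c\in\mathbb C^2$ \textbf{balanced} if
\begin{equation}\label{balance}
a_1+a_2+a_3+1=b_1+b_2+c_1+c_2,
\end{equation}
and we assume this throughout. The dependence on $a$ is left out of the notation. Put
\begin{gather*}
A(t)=(t+a_1)(t+a_2)(t+a_3),\qquad C_b(t)=t(t+b_1-1)(t+b_2-1),\\
E^b_\kappa(x)=\prod_{i:\,\kappa_i>0}\ \prod_{l=0}^{\kappa_i-1}A(x_i+l)\prod_{i:\,\kappa_i<0}\ \prod_{l=0}^{-\kappa_i-1}C_b(x_i-l),\qquad V^b_\kappa=\Delta_\kappa E^b_\kappa .
\end{gather*}
When all seven parameters are positive, let $W_b$ be the diagonal matrix with entries
\[
w_b(\lambda)=\Phi(\lambda)\prod_i\prod_{l=0}^{\lambda_i-1}\frac{A(\rho_i+l)}{C_b(\rho_i+l+1)}>0,
\]
define $W_c$ in the same way, and set
\[
T^{b,c}=W_b^{1/2}BW_c^{-1}B^\intercal W_b^{1/2},\qquad L^{*b}=W_b^{-1}L^\intercal W_b .
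\]
Let $v(t)=1+\theta/t$. Since $\varphi(t+1)/\varphi(t)=v(t)/v(-t-1)$, for irrational $\theta$ we have
\begin{equation}\label{detailed}
w_b(\lambda)V^b_\kappa(\bl)=w_b(\lambda+\kappa)V^b_{-\kappa}(\bl+\kappa),\qquad\lambda,\lambda+\kappa\in\cP .
\end{equation}

The following criterion extends \cite[Theorem 3.1]{CZ}. There, membership in the Fourier algebra is a hypothesis, while here it is a conclusion.

\begin{theorem}\label{criterion}
Let $\theta$ and the parameters be positive, and let $L$ be a band matrix. Then $W_b^{1/2}LW_b^{-1/2}$ commutes with $T^{b,c}$ if and only if
\begin{equation}\label{crit}
\wh{L^{*b}}=(\wh L)^{*c}.
\end{equation}
In this case $L$ and $L^{*b}$ belong to $\cF$.
\end{theorem}
\begin{proof}
With $G=BW_c^{-1}B^\intercal$, commutation means $LG=G(L^{*b})^\intercal$. Multiply by $B$ on the left and by $B^\intercal$ on the right. This step is reversible, and it involves only finite sums because each row of $B$ has finite support. The result is $\wh LW_c^{-1}=W_c^{-1}(\wh{L^{*b}})^\intercal$, which is \eqref{crit}. Applying \eqref{halfband} to both $L$ and $L^{*b}$ now shows that both sides of \eqref{crit} are band matrices.
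\end{proof}

\subsection{The commuting operators}
For disjoint $P,Q\subseteq\{1,\dots,n\}$ write
\[
v(P,Q)=\prod_{i\in P,\,j\in Q}v(x_i-x_j),\quad A(P)=\prod_{i\in P}A(x_i),\quad C_b(Q)=\prod_{j\in Q}C_b(x_j).
\]
For $S\subseteq\{1,\dots,n\}$ with complement $S^c$, define
\begin{align*}
D_S&=\sum_{S=K'\sqcup K}(-1)^{|K|}v(K',K)\,\delta_K^{-1},\\
U_S&=\sum_{S=P\sqcup Q}(-1)^{|Q|}A(P)\,C_b(Q)\,v(P,P^c)\,v(S^c,Q)\,\delta_P .
\end{align*}
Let $e_k$ be the elementary symmetric polynomials, with $e_k=0$ for $k<0$. For $1\leq r\leq n$ our operators are
\begin{equation}\label{H}
H_r=\sum_Sh_{r,S}\,U_SD_S,\qquad
h_{r,S}=e_{r-|S|}(x_{S^c})\prod_{j=|S|+1}^{r}(c_1+\rho_j)(c_2+\rho_j),
\end{equation}
where $x_{S^c}=(x_i)_{i\notin S}$. The first of them is
\begin{multline}\label{H1}
H_1=\sum_i\Bigl(A(x_i)\prod_{j\neq i}v(x_i-x_j)\,(\delta_i-1)+C_b(x_i)\prod_{j\neq i}v(x_j-x_i)\,(\delta_i^{-1}-1)\Bigr)\\
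+(c_1+\rho_1)(c_2+\rho_1)\sum_ix_i .
\end{multline}

Let us find the coefficient $H_{r,\kappa}$ of $\delta^\kappa$. A term of $U_SD_S$ shifts the variables in $P\cap K'$ up and those in $Q\cap K$ down. It fixes those in $P_0=P\cap K$, $Q_0=Q\cap K'$ and $M=S^c$. The factors that involve a shifted variable multiply to $V^b_\kappa$. Hence, for $\kappa\in\{0,\pm1\}^n$ and $Z=\{i:\kappa_i=0\}$,
\begin{multline}\label{Hk}
H_{r,\kappa}=V^b_\kappa\sum_{Z=P_0\sqcup Q_0\sqcup M}(-1)^{|P_0|+|Q_0|}\,h_{r,M^c}\,A(P_0)\,C_b(Q_0)\,v(P_0,M)\,v(M,Q_0)\\
\times\prod_{i\in P_0,\,j\in Q_0}v(x_i-x_j)\,v(x_j-x_i-1).
\end{multline}
The sum depends on $\kappa$ only through $Z$, and it involves only the variables $x_Z$. It equals $0$ if $|Z|<n-r$, and $1$ if $|Z|=n-r$. In particular, the largest shift in $H_r$ is $1^r$, with coefficient $V^b_{1^r}$.

Suppose that $\theta$ is irrational. If $\lambda\in\cP$ and $\lambda+\kappa\notin\cP$, then $V^b_\kappa(\bl)=0$. Indeed, $E^b_\kappa(\bl)=0$ if $\lambda_n+\kappa_n<0$, and $\Delta_\kappa(\bl)=0$ if $\lambda_i+\kappa_i<\lambda_{i+1}+\kappa_{i+1}$ for some $i$. So the operator $H_r$ restricts to a band matrix on $\cP$, with entries $H_r(\lambda,\lambda+\kappa)=H_{r,\kappa}(\bl)$.

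These entries are polynomials in $a,b,c$ whose coefficients extend continuously to all $\theta>0$. To see this, let $\varepsilon_P=\sum_{i\in P}\varepsilon_i$. The factor $v(P,P^c)$ vanishes at $\bl$ unless $\lambda+\varepsilon_P\in\cP$. In the remaining terms of \eqref{H}, every denominator is a difference of two coordinates of $\bl$ or of $\bl+\varepsilon_P$, and so has modulus at least $\theta$. For rational $\theta>0$ we define the matrix $H_r$ by this extension.

For irrational $\theta$, call $L\in\cF$ \textbf{$b$-divisible} if $E^b_\kappa$ divides $L_\kappa$ in $\cO$ for every $\kappa$. Since $E^b_{\kappa+\eta}(x)$ divides $E^b_\kappa(x)E^b_\eta(x+\kappa)$, such matrices form an algebra. Hence
\[
\cC(b,c)=\{L\in\cF:\ L\text{ is $b$-divisible and }\wh L\text{ is $c$-divisible}\}
\]
is an algebra, and $L\mapsto\wh L$ maps it onto $\cC(c,b)$.

\begin{proposition}\label{member}
For irrational $\theta$ and all balanced complex parameters, $H_r\in\cC(b,c)$.
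\end{proposition}
\begin{proof}
\emph{Step 1: $H_r\in\cF$.} A rational function symmetric in $x_i$ and $x_j$ cannot have a simple pole along $x_i=x_j$. If $f$ is a symmetric polynomial, this shows first that each $D_Sf$ is a polynomial, and then that $H_rf$ is a symmetric polynomial. The total degree increases by at most $3r$. By \eqref{expand}, $\wh H_r(\nu,\mu)=0$ unless $|\nu|\leq|\mu|+3r$. Together with \eqref{halfband}, this proves that $\wh H_r$ is a band matrix. By \eqref{Hk}, $H_r$ is $b$-divisible.

\emph{Step 2: if $k\geq0$ is an integer and $c_j=-k-\rho_1$ for some $j$, then $H_r$ preserves the symmetric polynomials of degree at most $k$ in $x_1$.} Let $f=x_1^kg(x_2,\dots,x_n)+O(x_1^{k-1})$ as $x_1\to\infty$, and put $y=k+\rho_1$. Write $\{2,\dots,n\}=S\sqcup M$ and $t=\theta|M|=\rho_{|S|+1}$. Let $U'_S$ be the operator $U_S$ formed with the variables $x_2,\dots,x_n$ only. Since $v(\infty)=1$,
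\begin{equation}\label{as1}
U_SD_Sf=x_1^k\,U'_SD_Sg+O(x_1^{k-1}).
\end{equation}
The operator $D_{S\cup\{1\}}$ arises by inserting $v(\{1\},K)-v(K',\{1\})\delta_1^{-1}$ before $\delta_K^{-1}$ in each term of $D_S$. As $k+\theta|K|+\theta|K'|=y-t$, we get
\[
D_{S\cup\{1\}}f=(y-t)\,x_1^{k-1}D_Sg+O(x_1^{k-2}).
\]
Likewise, $U_{S\cup\{1\}}$ arises by inserting
\[
A(x_1)\,v(\{1\},Q\cup M)\,\delta_1-C_b(x_1)\,v(P\cup M,\{1\})
\]
before $\delta_P$ in each term of $U'_S$. The cubic terms cancel, so this factor raises the degree in $x_1$ by at most two. When it is applied to $x_1^{k-1}$, the coefficient of $x_1^{k+1}$ is
\[
(a_1+a_2+a_3)-(b_1+b_2-2)+(k-1)+\theta(|S|+2|M|)=y+t+c_1+c_2,
\]
by \eqref{balance}. Therefore
\begin{equation}\label{as2}
U_{S\cup\{1\}}D_{S\cup\{1\}}f=(y-t)(y+t+c_1+c_2)\,x_1^{k+1}\,U'_SD_Sg+O(x_1^k).
\end{equation}
The polynomial $h_{r,S\cup\{1\}}$ does not involve $x_1$, and
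\[
h_{r,S}=(c_1+t)(c_2+t)\,x_1\,h_{r,S\cup\{1\}}+O(1).
\]
Combine this with \eqref{as1}, \eqref{as2} and the identity
\[
(y-t)(y+t+c_1+c_2)+(c_1+t)(c_2+t)=(y+c_1)(y+c_2).
\]
We obtain
\[
H_rf=(y+c_1)(y+c_2)\,x_1^{k+1}\sum_{S\subseteq\{2,\dots,n\}}h_{r,S\cup\{1\}}U'_SD_Sg+O(x_1^k),
\]
which proves the claim.

\emph{Step 3: $\wh H_r$ is $c$-divisible.} Let $\Pi\cong\mathbb C^6$ be the space of balanced parameters. The matrix $H_r$ is a polynomial on $\Pi$ with values in $\cF$, so each diagonal $\wh H_{r,\kappa}$ is a polynomial on $\Pi$ with coefficients in $\cO$. The linear factors of $E^c_\kappa$ define distinct hyperplanes in $\mathbb C^n\times\Pi$, and it suffices to show that $\wh H_{r,\kappa}$ vanishes on each of them. By permutation symmetry there are three cases.

First, for $0\leq l<-\kappa_n$, the function $\wh H_{r,\kappa}$ vanishes at all $\bl$ with $\lambda_n=l$, by Lemma \ref{diagonals}. Hence it vanishes on $x_n-l=0$.

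Second, let $0\leq l<-\kappa_1$. If $c_j=-k-\rho_1$, then Step 2 and \eqref{expand} give $\wh H_r(\lambda,\mu)=0$ for $\mu_1\leq k<\lambda_1$. Take $k=\lambda_1-l-1$. Then $\wh H_{r,\kappa}(\bl)=0$ whenever $\lambda_1>l$ and $\bl_1-l+c_j-1=0$. These points are Zariski dense in the hyperplane $x_1-l+c_j-1=0$.

Third, let $0\leq l<\kappa_1$. If $a_j=-k-\rho_1$, then \eqref{Hk} gives $H_r(\lambda,\mu)=0$ for $\lambda_1\leq k<\mu_1$. The matrix $B$ has the same block triangular form, and hence so does $\wh H_r$. Take $k=\lambda_1+l$. Then $\wh H_{r,\kappa}(\bl)=0$ whenever $\bl_1+l+a_j=0$, and these points are Zariski dense in $x_1+l+a_j=0$.
\end{proof}

\subsection{The algebra they generate}
For $m\in\cP$ put
\[
H^m=H_1^{m_1-m_2}H_2^{m_2-m_3}\cdots H_n^{m_n}.
\]
For irrational $\theta$ we have $m_+(H^m)=m$ and $\lc((H^m)_m)=1$. The same is true for any other ordering of the factors.

\begin{proposition}\label{rigid}
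For irrational $\theta$ and all balanced complex parameters, the matrices $H^m$ with $m\in\cP$ form a basis of $\cC(b,c)$.
\end{proposition}
\begin{proof}
They are independent because the $m_+(H^m)$ are distinct. Let $0\neq L\in\cC(b,c)$, and let $\kappa$ be the largest or the smallest element of $\supp L$. The polynomial $E^b_\kappa$ is coprime to all linear forms $x_i-x_j+\text{const}$. So Lemma \ref{extreme} gives $L_\kappa=pV^b_\kappa$ with $p$ a nonzero polynomial, and
\begin{equation}\label{lower}
d(L)\geq3(|\kappa_1|,\dots,|\kappa_n|)+\deg p .
\end{equation}
In particular $d(L)\geq3m_+(L)$ and $d(L)\geq3m_-(L)$. In the same way, $d(\wh L)\geq3m_-(\wh L)$.

On the other hand, Lemma \ref{degree} bounds both $d(L)$ and $d(\wh L)$ by
\[
m_+(L)+m_-(L)+m_-(\wh L).
\]
This sum is thus at least three times its largest term. So the three terms have a common value $m$, and $d(L)=3m$. Now \eqref{lower} with $\kappa=m$ shows that all $m_i\geq0$ and that $p$ is constant. Since $m$ is the largest element of its $S_n$-orbit, it is a partition.

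We have proved that $m=m_+(L)\in\cP$ and $L_m\in\mathbb CV^b_m$. By Proposition \ref{member} this applies also to $H^m$. Subtracting a suitable multiple of $H^m$ from $L$ therefore gives $0$ or lowers $m_+$. The process stops because $\cP$ is well ordered.
\end{proof}

\begin{theorem}\label{general}
Let $\theta>0$, and let $a,b,c$ be positive and balanced. The matrices $W_b^{1/2}H_rW_b^{-1/2}$, $1\leq r\leq n$, are symmetric and commute with each other and with $T^{b,c}$.

Suppose in addition that $\theta$ is irrational and that none of the numbers $a_i$, $a_i-b_j$, $a_i-c_j$ is an integer. Then every band matrix commuting with $T^{b,c}$ is a polynomial in these $n$ matrices.
\end{theorem}
\begin{proof}
Assume first that $\theta$ is irrational. Equations \eqref{detailed} and \eqref{Hk} give $H_r^{*b}=H_r$. Hence $Y=[H_r,H_{r'}]$ satisfies $Y^{*b}=-Y$. Suppose that $Y\neq0$. Expand $Y$ in the basis of Proposition \ref{rigid}, and let $\alpha H^m$ be the nonzero term with the largest $m$. The operation $*b$ only reverses the order of the factors in each basis element. So the $m$-th diagonals of $Y$ and $Y^{*b}$ both have leading coefficient $\alpha$, a contradiction.

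Thus $\cC(b,c)=\mathbb C[H_1,\dots,H_n]$ is commutative, and $*b$ fixes all its elements. Condition \eqref{balance} is symmetric in $b$ and $c$, so $*c$ fixes all elements of $\cC(c,b)$, among them $\wh H_r$. Therefore $H_r$ satisfies \eqref{crit}. This proves the first assertion for irrational $\theta$. Each entry of the asserted identities is a finite sum of continuous functions of $\theta$, so they hold for all $\theta>0$.

For the converse, let $L$ be a band matrix such that $W_b^{1/2}LW_b^{-1/2}$ commutes with $T^{b,c}$. By Theorem \ref{criterion}, both $L$ and $L^{*b}$ lie in $\cF$. From \eqref{detailed} and density we get
\[
L_\kappa(x)\,V^b_{-\kappa}(x+\kappa)=(L^{*b})_{-\kappa}(x+\kappa)\,V^b_\kappa(x).
\]
By hypothesis, no integer shift of $A$ has a common root with $C_b$. Hence $E^b_\kappa(x)$ is coprime to $E^b_{-\kappa}(x+\kappa)$, as well as to the factors of $\Delta_{\kappa}(x)$ and $\Delta_{-\kappa}(x+\kappa)$. So $L$ is $b$-divisible. By \eqref{crit}, both $\wh L$ and $(\wh L)^{*c}$ lie in $\cF$, and the same argument shows that $\wh L$ is $c$-divisible. Thus $L\in\cC(b,c)=\mathbb C[H_1,\dots,H_n]$.
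\end{proof}

\subsection{Proof of the Main Theorem}
From now on we use the balanced parameters
\[
a=(\beta,\,1-s,\,\beta+s),\qquad b=c=(1-s,\,\beta+s).
\]
Let $W$ be the diagonal matrix with entries $w(\lambda)$, and define
\[
J^{(r)}(s)=W^{1/2}H_rW^{-1/2}.
\]

\begin{proof}[Proof of (a)]
We have $A(t)/C_b(t+1)=(t+\beta)/(t+1)$, which does not depend on $s$. For $-\beta<s<1$ the parameters are positive, $W_b=W_c=W$, and $T^{b,c}=T$. Theorem \ref{general} gives symmetry and commutation for these $s$. The entries of $J^{(r)}(s)$ are polynomials in $s$, so the same holds for all real $s$.

The statement about vanishing entries follows from \eqref{Hk}, as does the formula
\begin{equation}\label{top}
H_r(\lambda,\lambda+1^r)=\prod_{i\leq r}A(\bl_i)\prod_{i\leq r<j}v(\bl_i-\bl_j).
\end{equation}
Consequently $H^m(\lambda,\mu)=0$ for $\mu>\lambda+m$, while $H^m(\lambda,\lambda+m)\neq0$ when $\lambda_n$ is large. So the monomials $H^m$ are linearly independent.
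\end{proof}

\begin{proof}[Proof of (b)]
For $s=N+\rho_1$ we have $A(N-1+\rho_1)=0$. By \eqref{Hk} and continuity in $\theta$, it follows that $H_r(\lambda,\mu)=0$ when $\lambda\in\cP_N$ and $\mu\notin\cP_N$. Being symmetric, $J^{(r)}(s)$ is then block diagonal with respect to $\cP_N$ and its complement. So the commutation relations of (a) restrict to $\cP_N$.

Let $f$ be a joint eigenvector of the $J^{(r)}_N$ with $f(0)=0$. Let $\mu\in\cP_N$ have exactly $r\geq1$ nonzero parts, and put $\lambda=\mu-1^r\in\cP_N$. Then $0\leq\bl_i\leq s-2$ for all $i$, so \eqref{top} is nonzero. Row $\lambda$ of the eigenvalue equation for $J^{(r)}_N$ therefore expresses $f(\mu)$ linearly through the values $f(\nu)$ with $\nu<\mu$. By induction $f=0$, which is impossible. Hence all joint eigenspaces are one-dimensional. They span, because the $J^{(r)}_N$ are commuting real symmetric matrices, and $T_N$ preserves each of them.
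\end{proof}

\begin{proof}[Proof of (c)]
Let $n=\beta=1$. Nothing depends on $\theta$, and $W=I$. Here $A(x)=(x+1)^3-s^2(x+1)$ and $C_b(x)=x^3-s^2x$. Comparing \eqref{H1} with \eqref{JJ} gives $J^{(1)}(s)=\wt J-s^2J+(s^2-1)I$. In particular $J$ and $\wt J$ commute with $T$.

Put $\xi=x\delta^{-1}$, so that $\xi\delta=x$ and $\delta\xi-\xi\delta=1$. By Lemma \ref{diagonals}, the diagonals of any $L\in\cF$ are polynomials, and $L_{-k}$ vanishes at $0,\dots,k-1$. As in \cite{CZ}, a nonzero $L\in\cF$ is therefore uniquely of the form $\sum_{j=0}^d\xi^jf_j(\delta)$, with polynomials $f_j$ and $f_d\neq0$. We call $d=d(L)$ its order and $f=f_d$ its symbol. The coefficient of $z^{d+\kappa}$ in $f(z)$ is the coefficient of $x^d$ in $L_\kappa$. Hence, if $L^\intercal\in\cF$, then $L^\intercal$ has order $d$ and symbol $z^{2d}f(1/z)$. The identities
\[
\binom{x+1}{k}=\binom xk+\binom x{k-1},\qquad x\binom{x-1}k=(k+1)\binom x{k+1}
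\]
say that $\wh\delta=1-\delta$ and $\wh\xi=-\xi$. So $\wh L$ has order $d$ and symbol $(-1)^df(1-z)$.

Now let $L\neq0$ be any band matrix commuting with $T$. By Theorem \ref{criterion}, both $L$ and $L^\intercal$ lie in $\cF$, so the symbol $f$ has degree at most $2d$. Taking symbols in \eqref{crit} gives
\[
(1-z)^{2d}f\Bigl(\frac1{1-z}\Bigr)=z^{2d}f\Bigl(1-\frac1z\Bigr).
\]
Denote the left side by $\tau f$. Then $\tau$ is an invertible operator on polynomials of degree at most $2d$, and the right side is $\tau^2f$. Thus $\tau f=f$. With $\omega=e^{\pi\sqrt{-1}/3}$, the polynomials $(z-\omega)^{d+k}(z-\bar\omega)^{d-k}$, $|k|\leq d$, form an eigenbasis of $\tau$ with eigenvalues $\omega^{2k}$. So the fixed space of $\tau$ has dimension $2\lfloor d/3\rfloor+1$.

The matrices $J$ and $\wt J$ have orders $1$ and $3$, so $[J,\wt J]$ has order at most $3$. The highest diagonals of these three matrices are
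\[
J_1=x+1,\qquad\wt J_1=(x+1)^3,\qquad[J,\wt J]_2=(x+1)(x+2)(2x+3).
\]
Hence $J^i\wt J^{\,j}[J,\wt J]^\epsilon$ has order $d=i+3j+3\epsilon$ and bandwidth $m=i+j+2\epsilon$, and its $m$-th diagonal has degree exactly $d$. Its symbol therefore has degree $d+m$. Since $d-m=2j+\epsilon$, the pair $(d,m)$ determines $(i,j,\epsilon)$.

For fixed $d$ there are $2\lfloor d/3\rfloor+1$ such products. Their symbols have distinct degrees, so they form a basis of the fixed space of $\tau$. By induction on the order, the products form a basis of the band matrices commuting with $T$.

For fixed $m$, the $m$-th diagonals of the products of bandwidth $m$ have distinct degrees, so they cannot cancel. The commuting matrices of bandwidth at most $m$ are thus spanned by the products with $i+j+2\epsilon\leq m$. There are $\binom{m+2}2+\binom m2=m^2+m+1$ of these.
\end{proof}

\section{Joint spectra and the binomial transform}
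We close by extending the reflection symmetry of \cite[Section 4]{CZ}. It explains why one commuting operator is not enough in several variables. Let $s=N+(n-1)\theta$, and let $\mathsf B_N$ be the restriction of $W^{1/2}BW^{-1/2}$ to $\cP_N$. By triangularity, $\mathsf B_N^2=I$ and $T_N=\mathsf B_N\mathsf B_N^\intercal$.

\begin{proposition}\label{reflect}
Let $\theta,\beta>0$. If $f$ is a joint eigenvector of the $J^{(r)}_N$ with $T_Nf=tf$, then $\mathsf B_Nf$ is a joint eigenvector on which $T_N$ acts by $1/t$. If $n$ is even and $N$ is odd, then $J^{(1)}_N$ has an eigenvalue of multiplicity at least $\binom{(n+N-1)/2}{n/2}$.
\end{proposition}
\begin{proof}
For irrational $\theta$ and $-\beta<s<1$ we have $\wh H_r\in\cC(b,b)$, so $[\wh H_r,H_{r'}]=0$. By Lemma \ref{degree}, the highest diagonals cancel in $\wh H_1+H_1$, so this matrix is a scalar $h$ by Proposition \ref{rigid}. Both facts extend to all $\theta>0$ and all real $s$, by continuity and polynomiality. For $s=N+(n-1)\theta$ they restrict to $\cP_N$.

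Thus $\mathsf B_NJ^{(r)}_N\mathsf B_N$ preserves the joint eigenspace $\mathbb Cf$, which means that $\mathsf B_Nf$ is a joint eigenvector. Its $T_N$-eigenvalue is $1/t$ because $\mathsf B_NT_N\mathsf B_N=T_N^{-1}$.

Furthermore, $J^{(1)}_N-h/2$ anticommutes with $\mathsf B_N$, so it maps each of the two eigenspaces of $\mathsf B_N$ into the other. Its kernel therefore has dimension at least $|\tr\mathsf B_N|$. This trace is $\sum_{\lambda\in\cP_N}(-1)^{|\lambda|}$, the value at $q=-1$ of the Gaussian binomial coefficient $\binom{n+N-1}{n}_q$. For even $n$ and odd $N$, that value is the stated number.
\end{proof}

\begin{example}
Take $n=N=2$, $\theta=2$ and $\beta=1$, so that $s=4$. With rows and columns indexed by $(0,0)$, $(1,0)$, $(1,1)$, we have
\[
T_2=\begin{bmatrix}1&\sqrt6&1\\ \sqrt6&7&4\sqrt6/3\\ 1&4\sqrt6/3&8/3\end{bmatrix}.
\]
Formula \eqref{H} gives the commuting matrices
\[
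J^{(1)}_2=\begin{bmatrix}28&-7\sqrt6&0\\ -7\sqrt6&-9&-5\sqrt6\\ 0&-5\sqrt6&2\end{bmatrix},\qquad
J^{(2)}_2=15\begin{bmatrix}21&-7\sqrt6&21\\ -7\sqrt6&-1&8\sqrt6\\ 21&8\sqrt6&-48\end{bmatrix}.
\]
\end{example}

\end{document}
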